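\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ec}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Madelung threshold: Limits of fast direct solvers\\ for $N$-body problems in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that inversion can destroy the hierarchical low-rank structure of an $N$-body matrix, even for the Laplace kernel. Let $K$ be the interaction matrix of $N$ particles on a uniform cubic grid of spacing $h$, with a kernel such as $1/r$, $1/r^4$ or $\cos(r)/r$ and the usual zero diagonal. We prove that every octree-based hierarchical matrix $B$ (HODLR3D, $\Hc$ or $\Hc^2$) with $\|I-KB\|_2\le 0.99$ has a well-separated block of rank $\Omega(N^{2/3})$. A Krylov method whose products and preconditioner use such matrices of rank $\tau$ needs $\Omega((N^{2/3}/\tau)^{1/3})$ iterations for some right-hand side. For the kernel $1/r$ with diagonal $\sigma/h$ we locate the exact threshold, which is the Madelung constant $M_1=1.7475\ldots$ of rock salt. The lower bounds hold for each fixed $\sigma\in[0,M_1)$, whereas for each fixed $\sigma>M_1$ the inverse has HODLR3D approximations of polylogarithmic rank. For freely placed particles we give an obstruction that does not depend on the matrix format. Every polynomially conditioned dense system of order $d$ reduces to a zero-diagonal Coulomb system with $\Oc(d^2\log d)$ particles and quasi-polynomial condition number.
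\end{abstract}

\section{Introduction}

The matrix of an $N$-body problem has entries $f(|r_i-r_j|)$ for $i\ne j$ and zeros on its diagonal. The fast multipole method~\cite{GR} and hierarchical matrices~\cite{Hack} apply it to a vector at almost linear cost, because its blocks between well-separated boxes have small numerical rank. Kandappan, Gujjula and Ambikasaran~\cite{KGA} bounded the ranks of the remaining blocks for the kernel $1/r$ in three dimensions. Their bounds are polylogarithmic for boxes that share a vertex, and roughly $N^{1/3}$ and $N^{2/3}$ for boxes that share an edge or a face. Their format, HODLR3D, therefore compresses only the well-separated and the vertex-sharing blocks. Rank bounds for other kernels and for random particles are given in~\cite{KKA,SA}.

The article~\cite{KGA} ends by proposing a fast direct solver built on this structure, along the lines of the inverse fast multipole method (IFMM)~\cite{AD}. The zero-diagonal Coulomb system is the example with which the IFMM is introduced in~\cite{TCD}. Solvers of this type, which also include strong recursive skeletonization~\cite{MHDY,LCDL}, require that well-separated blocks \emph{remain} of low rank during elimination. The bound on the fill-in in~\cite[Theorem 1]{GA} is $\Oc(N^{2/3}\log^3N)$ in three dimensions, and it is regarded there as very conservative. Growth of well-separated ranks like a power of $N$ is usually associated with high-frequency kernels~\cite[Remark 1.1]{MO}.

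The existing theory follows the same division. Compressibility of the inverse has been proved for elliptic finite element and boundary element matrices~\cite{BH,FMP}, and for kernel matrices that come with a coercive variational problem~\cite{AFM,SSO}. Lower bounds on the rank are known for the high-frequency Helmholtz Green's function~\cite{EZ}. Neither kind of result covers an $N$-body matrix. Its kernel is non-oscillatory, but its trace is zero, so it is indefinite. To our knowledge, it was not known whether its inverse is a hierarchical matrix.

This article makes three contributions.
\begin{itemize}
\item On a uniform grid, for a class of kernels that contains the three considered in~\cite{KGA}, we show that the inverse has no hierarchical approximation of low rank. Some well-separated block needs rank of order $N^{2/3}$, as a face-sharing block does.
\item For the Laplace kernel we determine how much self-interaction restores a HODLR3D inverse. The threshold is the Madelung constant.
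\item For arbitrary particle locations we reduce general dense systems to Coulomb systems. This gives a conditional lower bound for every direct solver, hierarchical or not.
\end{itemize}

\subsection{Main Results}

Let $n$ be a power of two, $h=1/n$, $\Lambda=\{-n/2,\dots,n/2-1\}^3$ and $N=n^3$. The particles are located at $hx$, $x\in\Lambda$. We consider kernels
\begin{equation}\label{eq:f}
f(r)=r^{-s}w(r),\qquad s>0,\quad w\in C^\infty([0,\infty);\Rb),\quad w(0)=1,
\end{equation}
and the matrices
\begin{equation}\label{eq:K}
K(x,y)=\begin{cases}\sigma h^{-s},&x=y,\\ f(h|x-y|),&x\ne y.\end{cases}
\end{equation}
The $N$-body matrix is the case $\sigma=0$. The \emph{Madelung constant} $M_s>0$ is the lattice sum $\sum_{x\ne0}(-1)^{x_1+x_2+x_3+1}|x|^{-s}$, interpreted as in~\eqref{eq:a} below. In particular $M_1=1.7475\ldots$~\cite{BBT}. We write $\Hc(\tau)$ for the class of real matrices whose blocks between well-separated boxes of the octree have rank at most $\tau$ (Definition~\ref{def:H}). Norms of vectors are Euclidean and norms of matrices are spectral.

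\begin{tcolorbox}[colback=white,colframe=black!75,title=\textbf{Rank of the inverse on a uniform grid in 3D}]
\begin{theorem}\label{thm:grid}
Fix $f$ as in~\eqref{eq:f} and $\sigma\ge0$, and let $K$ be given by~\eqref{eq:K}.
\begin{itemize}
\item[(i)] Let $\sigma<M_s$ and $0<\delta<1$. There is $c>0$ such that the following holds for all large $N$. If $\tau\ge1$, $B_1,\dots,B_m\in\Hc(\tau)$ and $m^3\tau\le cN^{2/3}$, then there is a real vector $b\ne0$ with
\[
\|b-Kq\|\ge(1-\delta)\|b\|\quad\text{for all }q\in\operatorname{span}\{b,\,B_1b,\,B_2B_1b,\dots,B_m\cdots B_1b\}.
\]
In particular, $\|I-KB\|\ge1-\delta$ and $\|I-BK\|\ge1-\delta$ for all $B\in\Hc(cN^{2/3})$.
\item[(ii)] Let $\sigma<M_s$ and $\gamma>0$. There is $c>0$ such that the following holds for all large $N$. Let $Q$ be one of the eight boxes at level $1$, suppose that $\|K(Q,Q)^{-1}\|\le N^\gamma$, and let $S$ be the Schur complement obtained by eliminating $Q$. Then there are sets $X,Y$ of particles outside $Q$, at distance at least $1/10$ from each other, such that $S(X,Y)$ has at least $cN^{2/3}$ singular values larger than $ch^{1-s}$.
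\item[(iii)] Let $f(r)=1/r$ and $\sigma>M_1$. For every $0<\epsilon<1/2$ there is a HODLR3D matrix $B$ of rank $\Oc(\log^7(N/\epsilon))$ with $\|I-KB\|\le\epsilon$.
\end{itemize}
\end{theorem}
\end{tcolorbox}

Part (i) makes no assumption on the conditioning of $K$ or on the norms of the $B_j$. It says that, as an approximate inverse, a hierarchical matrix of rank $o(N^{2/3})$ is asymptotically no better than the zero matrix. For the Laplace kernel the exponent $2/3$ is sharp (Remark~\ref{rem:sharp}).

The second theorem does not refer to any format. The \emph{Coulomb matrix} of distinct points $r_1,\dots,r_N\in\Rb^3$ has entries $1/|r_i-r_j|$ and zero diagonal. The \emph{spread} of the points is the ratio of their largest to their smallest distance.

\begin{tcolorbox}[colback=white,colframe=black!75,title=\textbf{Coulomb systems encode dense systems}]
\begin{theorem}\label{thm:hard}
For every $\gamma\ge1$ there is a constant $C$ with the following property. Let $d\ge2$, let $G\in\Rb^{d\times d}$ have condition number at most $d^\gamma$, and let $b\in\Rb^d$. In $\Oc(d^2\log^Cd)$ arithmetic operations one can compute $N\le Cd^2\log d$ points of spread at most $d^C$, and a vector $\phi\in\Rb^N$, such that
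\begin{itemize}
\item the Coulomb matrix $K$ of the points has condition number at most $e^{C\log^2d}$;
\item from any approximation of $K^{-1}\phi$ with relative error at most $d^{-C}$, one obtains $G^{-1}b$ with relative error at most $d^{-\gamma}$ in $\Oc(N)$ operations.
\end{itemize}
\end{theorem}
\end{tcolorbox}

Suppose that a direct solver handles all invertible Coulomb systems in $N^\alpha$ operations, $\alpha\geq1$, up to factors polylogarithmic in $N$, the condition number, the spread and the inverse tolerance. By Theorem~\ref{thm:hard}, it solves polynomially conditioned dense systems in $d^{2\alpha+o(1)}$ operations. An almost linear IFMM with these guarantees would thus solve dense systems in almost the time needed to read them.

Several ingredients are borrowed. Wave propagation in lattices of point scatterers is classical~\cite{AGHH}. Theta functions were used in~\cite{BK} to show that alternating charges minimize the energy of the cubic lattice. Part (iii) combines Ewald splitting with the Combes--Thomas argument~\cite{CT}. Reductions from general to structured linear systems, for other classes of matrices, appear in~\cite{KZ}.

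\subsection{Outline of the article}

Section~\ref{sec:prelim} describes the hierarchical formats and the Fourier symbol of the lattice kernel. In Section~\ref{sec:rank} we construct waves that $K$ annihilates in the interior of the cube, and we prove Theorem~\ref{thm:grid}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{Preliminaries}\label{sec:prelim}

The constants $c,C>0$ may change from line to line. In Sections~\ref{sec:prelim} and~\ref{sec:rank} they may depend on the fixed parameters but not on $n$. Distances between subsets of $\Lambda$ are measured in the maximum norm and in lattice units. We write $v_X$ for the restriction of a vector $v$ to $X$, extended by zero where needed. The Fourier transform is $\hat v(k)=\sum_xv(x)e^{-ik\cdot x}$, with $k\in\Tb^3=[-\pi,\pi]^3$.

\subsection{Octree and hierarchical matrices}

We subdivide $\Lambda$ by an octree, down to single particles. Each particle is the centre of a unit cell, so a box of side $\ell$ contains $\ell^3$ particles. Two boxes of the same level are \emph{well separated} if they do not touch.

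\begin{definition}\label{def:H}
A real matrix $B$ indexed by $\Lambda$ belongs to $\Hc(\tau)$ if $\operatorname{rank}B(X,Y)\le\tau$ for all well-separated boxes $X,Y$. It is a HODLR3D matrix of rank $\tau$ if this bound also holds for boxes of the same level that share only a vertex.
\end{definition}

The usual HODLR3D, HODLR, $\Hc$ and $\Hc^2$ matrices on this octree belong to $\Hc(\tau)$ when their ranks and leaf sizes are at most $\tau$. Indeed, every well-separated block lies inside one of their compressed blocks or dense leaf blocks. The lower bounds use only the following property.

\begin{lemma}[Rank across a gap]\label{lem:gap}
Let $U\subset\Rb^3$ be an axis-parallel box. Let $X\subset\Lambda\cap U$ and $Y\subset\Lambda\setminus U$ be at distance at least $t\ge2$. Then $\operatorname{rank}B(Y,X)\le C\tau(n/t)^2$ for all $B\in\Hc(\tau)$.
\end{lemma}

\begin{proof}
Assign $(y,x)\in Y\times X$ to the coarsest well-separated pair of boxes that contains it. If these boxes have side $\ell$, then $t\le|x-y|_\infty<4\ell$, because their parents touch. Hence both boxes lie within $4\ell$ of $\partial U$, and there are $\Oc((n/\ell)^2)$ such pairs. Each contributes rank at most $\tau$. Now sum over the powers of two $\ell>t/4$.
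\end{proof}

\subsection{Symbol of the lattice kernel}

Put $d\mu(t)=t^{s/2-1}dt/\Gamma(s/2)$, so that $|x|^{-s}=\int_0^\infty e^{-t|x|^2}d\mu(t)$. Let $\theta_t(u)=\sum_{j\in\Zb}e^{-tj^2+iju}$. By Poisson summation,
\begin{equation}\label{eq:poisson}
\Theta_t(k):=\theta_t(k_1)\theta_t(k_2)\theta_t(k_3)=(\pi/t)^{3/2}\sum_{\xi\in k+2\pi\Zb^3}e^{-\xi\cdot\xi/4t}.
\end{equation}
We define
\begin{equation}\label{eq:a}
a(k)=\int_0^\infty(\Theta_t(k)-1)\,d\mu(t),\qquad M_s=-a(\pi,\pi,\pi).
\end{equation}

\begin{lemma}[Symbol]\label{lem:symbol}
The function $a$ is integrable on $\Tb^3$ and smooth away from $0$. Its Fourier coefficients are $|x|^{-s}$ for $x\ne0$, and $0$ for $x=0$. Moreover:
\begin{itemize}
\item[(a)] $\partial_1a<0$ for $0<k_1<\pi$, and $|\partial_1a|+|\partial_1^2a|>0$ for all $k\ne0$;
\item[(b)] $\min a=-M_s<0$;
\item[(c)] there is $k_0>0$ such that $a(k)\ge c\max(1,|k|^{s-3})$ for $0<|k|\le k_0$.
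\end{itemize}
\end{lemma}

\begin{proof}
The function $\Theta_t$ is positive and has mean $1$. For $t\ge1$, $\Theta_t-1$ and its derivatives are $\Oc(e^{-t})$. For $t\le1$, $\Theta_t$ and its derivatives are $\Oc(e^{-c/t})$ on compact sets that avoid $0$. This gives the first assertions.

With $q=e^{-t}$, the Jacobi triple product reads
\[
\theta_t(u)=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos u+q^{4j-2}).
\]
Thus $\theta_t'(u)$ is $-\sin u$ times a positive smooth function. In particular $\theta_t''(0)<0<\theta_t''(\pi)$. Also $0<\theta_t(\pi)<1$. Integration in $t$ gives (a) and (b).

For (c), let $c_0=\int_1^\infty(\Theta_t(0)-1)\,d\mu>0$, and choose $t_0\le1$ with $\mu(0,t_0)\le c_0/4$. For small $|k|$, continuity gives $\int_{t_0}^\infty(\Theta_t(k)-1)\,d\mu\ge c_0/2$. The term $\xi=k$ of~\eqref{eq:poisson}, integrated over $|k|^2\le t\le2|k|^2$, gives $\int_0^{t_0}\Theta_t(k)\,d\mu\ge c|k|^{s-3}$.
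\end{proof}

\section{Rank growth of the inverse and the fill-in in 3D}\label{sec:rank}

We work with $A=h^sK$. Its diagonal entries are $\sigma$, and its other entries are $|x-y|^{-s}w(|x-y|/n)$. In particular $\|A\|\le Cn^3$.

\subsection{Waves carried by a non-oscillatory kernel}

Throughout this subsection, $0\le\sigma<M_s$ and $n$ is large. By Lemma~\ref{lem:symbol}, the symbol $\sigma+a$ changes sign. Its zeros correspond to waves whose length is a fixed number of grid spacings. We first construct about $n^2$ such waves as approximate solutions of $Av=0$ in the interior. We then correct them to exact solutions, which is what allows the matrices in Theorem~\ref{thm:grid}(i) to have arbitrary norms.

A quantity attached to a vector $v$ is called \emph{negligible} if, for every $p$, it is at most $C_pn^{-p}\|v\|$, uniformly over the vectors considered.

Fix $0<\eta\le1/100$ and a real function $\rho\in C_c^\infty([0,\eta))$ that equals $1$ near $0$. Put
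\[
g(0)=\sigma,\qquad g(x)=|x|^{-s}(w\rho)(|x|/n)\quad(x\ne0),\qquad a_n=\hat g .
\]
The function $a_n$ is real. We split $A=A^0+A^1$, where $A^0(x,y)=g(x-y)$. Then $A^1(x,y)=n^{-s}F((x-y)/n)$ for a fixed $F\in C_c^\infty(\Rb^3)$. Writing $F$ as a Fourier integral gives
\[
(A^1v)(x)=(2\pi)^{-3}n^{-s}\int_{\Rb^3}\hat F(\xi)\,e^{i\xi\cdot x/n}\,\hat v(\xi/n)\,d\xi .
\]
Since $\hat F$ decays rapidly,
\begin{equation}\label{eq:smooth}
A^1v\ \text{ is negligible whenever }\ \sup_{|k|\le n^{-1/2}}|\hat v(k)|\ \text{ is negligible}.
\end{equation}

\begin{lemma}[Truncated symbol]\label{lem:trunc}
The functions $a_n$ converge to $\sigma+a$ with all derivatives, uniformly on compact subsets of $\Tb^3\setminus\{0\}$. The set $\{k\in\Tb^3:|k|\ge n^{-1/2},\ |a_n(k)|\le n^{-7}\}$ has measure $\Oc(n^{-7/2})$.
\end{lemma}

\begin{proof}
The function $a_n-\sigma-a$ has mean zero. Its other Fourier coefficients are the values of $e(x)=|x|^{-s}((w\rho)(|x|/n)-1)$. Since $(w\rho)(0)=1$, we have
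\[
|\partial^\alpha e(x)|\le C_\alpha n^{-1}|x|^{1-s-|\alpha|},\qquad x\in\Rb^3\setminus\{0\}.
\]
Use a smooth dyadic partition of unity to write $e=\sum_{j\ge0}e_j$ on $|x|\ge1$, with $e_j$ supported in $2^{j-1}\le|x|\le2^{j+1}$. Summation by parts gives, for all $\beta$ and $p$,
\[
|\partial^\beta\hat e_j(k)|\le C_{\beta,p}\,n^{-1}2^{j(4-s+|\beta|)}(1+2^j|k|)^{-p}.
\]
Summing over $j$ proves the convergence, and also gives
\[
|a_n(k)-\sigma-a(k)|\le C(n|k|)^{-1}\max(1,|k|^{s-3}).
\]
By Lemma~\ref{lem:symbol}(c), it follows that $a_n\ge c$ for $n^{-1/2}\le|k|\le k_0$.

By Lemma~\ref{lem:symbol}(a), the set $|k|\ge k_0$ is covered by finitely many fixed rectangles, on each of which either $|\partial_1a_n|\ge c$ or $|\partial_1^2a_n|\ge c$. On each line parallel to the first axis in such a rectangle, the set where $|a_n|\le\epsilon\le1$ has length $\Oc(\sqrt\epsilon)$. Take $\epsilon=n^{-7}$.
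\end{proof}

Write $x=(x_1,x')$ and $k=(k_1,k')$. Fix $z\in\Rb^2$, a compact interval $I$, and a nonzero smooth function $\chi:\Rb\to[0,1]$ supported in $I$. Assume that the tube
\[
T=\{x\in\Rb^3:\ x_1/n\in I,\ \ |x'-x_1(1,1)-nz|_\infty\le2\eta n\}
\]
lies in $(-n/2,n/2)^3$.

\begin{lemma}[Beams]\label{lem:beam}
There is a space $V_0$ of complex vectors on $\Lambda$ with $\dim V_0\ge cn^2$ and the following properties. To each $v\in V_0$ there corresponds a number $\Ec$ with $cn\Ec\le\|v\|^2\le n\Ec$, such that:
\begin{itemize}
\item[(a)] $v$ is negligible outside $T$, and $\|v(x_1,\cdot)\|-\chi(x_1/n)\sqrt{\Ec}$ is negligible;
\item[(b)] $(Av)(x)$ is negligible if $\chi$ is constant on $[x_1/n-\eta,\,x_1/n+\eta]$, and also if $x$ is at distance more than $\eta n$ from $T$;
\item[(c)] if $\chi(0)=1$, then $\Im\sum_{x_1<0}\overline{v(x)}\,(Av)(x)\ge c\Ec$.
\end{itemize}
\end{lemma}

\begin{proof}
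The symbol $\sigma+a$ is positive near $0$ and negative at $(\pi,\pi,\pi)$. It therefore vanishes at a point $(\kappa,\kappa,\kappa)$ with $0<\kappa<\pi$. By symmetry and Lemma~\ref{lem:symbol}(a), $\nabla a$ is a negative multiple of $(1,1,1)$ there. By Lemma~\ref{lem:trunc} and the implicit function theorem, there are a fixed open square $\Omega\Subset(0,\pi)^2$ around $(\kappa,\kappa)$ and real functions $\kappa_n$ on $\Omega$ such that
\[
a_n(\kappa_n(k'),k')=0,\qquad\partial_1a_n(\kappa_n(k'),k')\le-c,\qquad|\nabla\kappa_n+(1,1)|_\infty\le\eta .
\]
Each derivative of $\kappa_n$ is bounded uniformly in $n$.

Fix an integer $n_0$ and $\psi\in C_c^\infty(\Omega)$ with $\psi=1$ on a square of side $2\pi/n_0$. For complex coefficients $c_y$ indexed by the points $y\in n_0\Zb^2$ with $|y-nz|_\infty\le\eta n$, set
\[
\varphi(k')=\psi(k')\sum_yc_ye^{-ik'\cdot y},\qquad
\tilde v(x)=\chi(x_1/n)\int\varphi(k')\,e^{i(\kappa_n(k')x_1+k'\cdot x')}\,dk'\quad(x\in\Zb^3).
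\]
Let $v=\tilde v_\Lambda$ and $\Ec=(2\pi)^2\int|\varphi|^2$. Orthogonality on the square gives $\Ec\ge c\sum|c_y|^2$. Parseval's identity gives $\|\tilde v(x_1,\cdot)\|^2=\chi(x_1/n)^2\Ec$.

The phase of the term with index $y$ has gradient $x'-y+x_1\nabla\kappa_n$. Suppose that $x_1/n\in I$ and $x\notin T$. Then one component of this gradient has, throughout $\Omega$, modulus at least
\[
|x'-x_1(1,1)-nz|_\infty-\tfrac32\eta n\ge c(n+|x'|).
\]
The higher derivatives of the phase are $\Oc(n)$. Repeated integration by parts gives $|\tilde v(x)|\le C_p(n+|x'|)^{-p}\sqrt{\Ec}$ for every $p$. This proves the bounds on $\|v\|$ and (a), and shows that $\tilde v-v$ is negligible in $\ell^1$. It also shows that $(c_y)\mapsto v$ is injective. Hence its range $V_0$ has dimension at least $cn^2$.

The Fourier transform of $\tilde v$ vanishes unless $k'\in\Omega$. By~\eqref{eq:smooth}, $A^1v$ is negligible. Therefore $Av-g*\tilde v$ is negligible on $\Lambda$. Put $g_j(k')=\sum_{x'}g(j,x')e^{-ik'\cdot x'}$. Then
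\begin{align*}
(g*\tilde v)(x)&=\int\varphi(k')\,e^{i(\kappa_nx_1+k'\cdot x')}R(x_1,k')\,dk',\\
R(x_1,k')&=\sum_{|j|<\eta n}g_j(k')\,e^{-ij\kappa_n}\,\chi\Big(\frac{x_1-j}{n}\Big).
\end{align*}
If $\chi$ is constant on $[x_1/n-\eta,x_1/n+\eta]$, then $R$ is a multiple of $a_n(\kappa_n,k')=0$. This is the first claim of (b). The second follows from (a), because $g$ is supported in $|x|<\eta n$.

The $g_j(k')$ are the Fourier coefficients of $a_n(\cdot,k')$. By Lemma~\ref{lem:trunc}, $\sum_jj^2|g_j(k')|\le C$ on $\Omega$. Taylor expansion of $\chi$ therefore gives
\[
R(x_1,k')=-in^{-1}\chi'(x_1/n)\,\partial_1a_n(\kappa_n,k')+\Oc(n^{-2}).
\]
If $\chi(0)=1$, then $n^{-1}\sum_{x_1<0}(\chi\chi')(x_1/n)=\frac12+\Oc(1/n)$. By Parseval's identity in $x'$,
\[
\Im\sum_{x_1<0}\overline{\tilde v}\,(g*\tilde v)=(2\pi)^2\int|\varphi|^2\Big(-\tfrac12\partial_1a_n(\kappa_n,k')+\Oc(1/n)\Big)dk'\ge c\Ec .
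\]
This proves (c).
\end{proof}

Define the two inner cubes
\[
Z=\{x\in\Lambda:|x|_\infty\le(\tfrac12-5\eta)n\},\qquad U=\{x\in\Lambda:|x|_\infty\le(\tfrac12-6\eta)n\}.
\]

\begin{corollary}[Exact interior solutions]\label{cor:exact}
There is a space $V$ of complex vectors on $\Lambda$ with $\dim V\ge cn^2$, such that every $v\in V$ satisfies
\[
(Av)_Z=0\qquad\text{and}\qquad\|v_U\|^2\ge(1-20\eta)\|v\|^2 .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:beam} with $z=0$, $I=[-\frac12+3\eta,\frac12-3\eta]$ and $\chi=1$ on $[-\frac12+4\eta,\frac12-4\eta]$. For $v\in V_0$, the vector $(Av)_Z$ is negligible by (b). The part of $T$ with $|x_1|\le(\frac12-8\eta)n$ has all its lattice points in $U$. Hence (a) gives $\|v_U\|^2\ge(1-17\eta)\|v\|^2$.

Let $\mathcal P$ be the space of restrictions to $Z$ of polynomials of degree less than $p_0=\lceil10\sqrt n\rceil$. Then $\dim\mathcal P=\Oc(n^{3/2})$. Let $\mathcal G$ be the space of vectors supported in $Z$ and orthogonal to $\mathcal P$. We claim that
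\begin{equation}\label{eq:lower}
\|Au\|\ge\tfrac12n^{-7}\|u\|\qquad\text{for all }u\in\mathcal G .
\end{equation}
For $|k|\le n^{-1/2}$ and $x\in Z$ we have $|k\cdot x|\le\sqrt n$. Taylor expansion of $e^{-ik\cdot x}$ gives $|\hat u(k)|\le(e/10)^{p_0}\|u\|_1$, which is negligible. So $A^1u$ is negligible by~\eqref{eq:smooth}. Next, $g*u$ is supported in $\Lambda$, so $A^0u=g*u$. Finally, $|\hat u|^2\le n^3\|u\|^2$ everywhere. Lemma~\ref{lem:trunc} now yields
\[
\|g*u\|^2=(2\pi)^{-3}\int|a_n|^2|\hat u|^2\ge n^{-14}(1-Cn^{-1/2})\|u\|^2 ,
\]
and~\eqref{eq:lower} follows.

Let $\Pi$ be the orthogonal projection onto $A\mathcal G$. Since $A$ is real and symmetric, every $v\in V_0$ satisfies
\[
\|\Pi v\|=\sup_{0\ne u\in\mathcal G}\frac{|\langle Av,u\rangle|}{\|Au\|}\le2n^7\|(Av)_Z\| ,
\]
which is negligible. Hence $V_1=(I-\Pi)V_0$ has the same dimension as $V_0$, and its elements satisfy $\|v_U\|^2\ge(1-20\eta)\|v\|^2$. For $v\in V_1$, the vector $(Av)_Z$ is orthogonal to $\mathcal G$, so it lies in $\mathcal P$. Thus $V=\{v\in V_1:(Av)_Z=0\}$ has codimension $\Oc(n^{3/2})$ in $V_1$.
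\end{proof}

\subsection{Ranks below and above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]\leavevmode

\textbf{Case (i)}: (\underline{Approximate inverses and iterations for $\sigma<M_s$}).
Take $\eta=\delta/100$ in Corollary~\ref{cor:exact}. Put $t=\eta n/m$. Since $m^3\le cn^2$, we have $t\ge2$ for large $n$. Define
\[
U_j=\{x\in\Lambda:|x|_\infty\le(\tfrac12-6\eta)n+jt\},\qquad0\le j\le m,
\]
so that $U_0=U$ and $U_m=Z$. For $v\in V$, let $b_0=v_U$ and $b_j=B_jb_{j-1}$. Impose on $v$ the linear conditions
\begin{equation}\label{eq:cond}
B_j(\Lambda\setminus U_j,\,U_{j-1})\,(b_{j-1})_{U_{j-1}}=0,\qquad1\le j\le m .
\end{equation}
By Lemma~\ref{lem:gap}, their total rank is at most $Cm\tau(n/t)^2=Cm^3\tau/\eta^2$. This is less than $\dim V$ if the constant in the theorem is small enough. So some nonzero $v\in V$ satisfies~\eqref{eq:cond}.

The real and imaginary parts of $v$ also satisfy~\eqref{eq:cond} and $(Av)_Z=0$. One of them is nonzero and satisfies the norm inequality of Corollary~\ref{cor:exact}. We rename it $v$ and put $b=v_U$.

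By~\eqref{eq:cond} and induction, $b_j$ is supported in $U_j$. Every $q$ in the span of $b_0,\dots,b_m$ is therefore supported in $Z$, and $\langle v,Kq\rangle=\langle Kv,q\rangle=0$. Consequently
\[
\|b-Kq\|\ge\frac{\langle v,b\rangle}{\|v\|}=\frac{\|b\|^2}{\|v\|}\ge\sqrt{1-20\eta}\,\|b\|\ge(1-\delta)\|b\| .
\]
The case $m=1$ gives the bound on $I-KB$. The bound on $I-BK$ follows by transposition.

\medskip
\textbf{Case (ii)}: (\underline{Fill-in for $\sigma<M_s$}).
The reflections $x_j\mapsto-1-x_j$ preserve $A$. We may therefore assume that $Q=\{x\in\Lambda:x_1\ge0,\ x_2<0,\ x_3\ge0\}$. We send beams across the interior edge $x_1=x_2=0$ of $Q$. Apply Lemma~\ref{lem:beam} with
\[
\eta=\tfrac1{100},\qquad z=(-\tfrac18,\tfrac18),\qquad I=[-\tfrac18,\tfrac14],\qquad\chi=1\text{ on }[-\tfrac1{16},\tfrac3{16}].
\]
Let $X$ and $Y$ consist of the lattice points of $T\setminus Q$ with $x_1<0$ and $x_1\ge0$, respectively. Every lattice point of $T$ with $0\le x_1\le n/10$ lies in $Q$. So $X$ and $Y$ are at distance at least $n/10$ in lattice units.

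For $v\in V_0$, the vector $(Av)_Q$ is negligible by Lemma~\ref{lem:beam}(b). Indeed, let $x\in Q$. If $x_1\le0.17n$, then $\chi=1$ within $\eta$ of $x_1/n$. If $x_1>0.17n$, then $x$ is at distance more than $\eta n$ from $T$, since otherwise $x_2\ge x_1-n/8-4\eta n>0$.

Let $S_A=h^sS$ be the Schur complement of $A$, and let $Q^c=\Lambda\setminus Q$. We have
\[
S_Av_{Q^c}=(Av)_{Q^c}-A(Q^c,Q)A(Q,Q)^{-1}(Av)_Q .
\]
By hypothesis, the norms of $A(Q,Q)^{-1}$ and $S_A$ are polynomially bounded in $n$. Together with Lemma~\ref{lem:beam}(a), this shows that
\[
S_A(X,X)v_X+S_A(X,Y)v_Y-(Av)_X
\]
is negligible. Take the inner product with $v_X$. The matrix $S_A(X,X)$ is real and symmetric, so it contributes nothing to the imaginary part. Lemma~\ref{lem:beam}(a) and (c) give
\[
\Im\big(v_X^*\,S_A(X,Y)\,v_Y\big)\ge c\Ec\ge cn^{-1}\|v\|^2 .
\]
Hence $v\mapsto v_Y$ is injective on $V_0$, and $\|S_A(X,Y)v_Y\|\ge cn^{-1}\|v_Y\|$. By the min--max principle, $S_A(X,Y)$ has at least $cn^2$ singular values larger than $c/n$. Multiplying by $h^{-s}$ proves (ii).

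\medskip
\textbf{Case (iii)}: (\underline{Laplace kernel with $\sigma>M_1$}).
Let $\beta=\sigma-M_1>0$. Write $A_W=A(W,W)$ for $W\subset\Lambda$. The quadratic form of $A_W$ is $(2\pi)^{-3}\int(\sigma+a)|\hat u|^2$, so $A_W\succeq\beta I$ by Lemma~\ref{lem:symbol}(b). Let $p=\lceil C_0\log(n/\epsilon)\rceil$ with $C_0$ large. We call an error \emph{small} if it is at most $Cn^Ce^{-p}$, with $C$ independent of $C_0$.

Fix a box $X$ of side $\ell$. Let $X'$ and $W$ be the sets of points of $\Lambda$ within distance $\ell/4$ and $\ell/2$ of $X$, respectively. We first show that $A_W^{-1}(X,W\setminus X')$ has rank $\Oc(p^6)$ up to a small error.

Fix $t_0\le1$ with $\mu(0,t_0)\le\beta/4$. Put $\lambda=4p/\ell$ and $t_1=p\lambda^2$. We may assume that $t_1\le t_0$ and that $\lambda$ is smaller than any given constant, since otherwise $|X|=\ell^3=\Oc(p^{9/2})$. Write $A=P+E$, where
\[
E(x,y)=\int_0^{t_1}e^{-t|x-y|^2}d\mu(t)\qquad\text{for all }x,y .
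\]
Then $P$ is a section of the convolution operator with the entire symbol
\[
\hat P(k)=\sigma-\mu(0,t_0)+\int_{t_1}^{t_0}\Theta_t(k)\,d\mu+\int_{t_0}^\infty(\Theta_t(k)-1)\,d\mu .
\]
We bound its real part at $k\pm i\lambda e_j$, where $k$ is real and $e_j$ is a coordinate vector. The last integral is a fixed entire periodic function that is at least $-M_1$ for real arguments. Its real part is therefore at least $-M_1-\beta/4$.

In the first integral, the terms of~\eqref{eq:poisson} become $(\pi/t)^{3/2}e^{(\lambda^2-|\xi|^2)/4t}e^{\mp i\lambda\xi_j/2t}$, with $\xi\in k+2\pi\Zb^3$. Such a term has negative real part only if $\lambda|\xi|>\pi t$, and in that case $|\xi|^2/8t\ge t_1/\lambda^2=p$. Since $\lambda^2\le t$ and $\sum_\xi e^{-|\xi|^2/8t}\le C$, we get
\[
\Re\Theta_t(k\pm i\lambda e_j)\ge-Ct^{-3/2}e^{-p}\ge-Cn^3e^{-p},\qquad t_1\le t\le t_0 .
\]
For large $C_0$ it follows that $\Re\hat P(k\pm i\lambda e_j)\ge\beta/4$. Hence the matrices $e^{\pm\lambda x_j}P_We^{\mp\lambda x_j}$ have symmetric part at least $\beta/4$. They are invertible, and
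\[
|P_W^{-1}(x,y)|\le(4/\beta)\,e^{-\lambda|x-y|_\infty}.
\]
In particular, $P_W^{-1}(X,W\setminus X')$ is small.

The function $x\mapsto E(x,y)$ is entire, and it is bounded by $Ce^{Cp}$ for $|\Im x|_\infty\le\ell/p$. Tensor Chebyshev interpolation of degree $\nu$ on the cube of side $2\ell$ that contains $W$ therefore has error at most $Ce^{Cp}(1+c/p)^{-\nu}$. Taking $\nu=Cp^2$ shows that $E_W$ has rank $\Oc(p^6)$ up to a small error. The claim now follows from
\[
A_W^{-1}=P_W^{-1}-P_W^{-1}E_WA_W^{-1}.
\]

Next let $W^c=\Lambda\setminus W$. The identity $A^{-1}(W,W^c)=-A_W^{-1}A(W,W^c)A^{-1}(W^c,W^c)$ gives
\[
A^{-1}(X,W^c)=-\Big[A_W^{-1}(X,X')A(X',W^c)+A_W^{-1}(X,W\setminus X')A(W\setminus X',W^c)\Big]A^{-1}(W^c,W^c).
\]
We use the multipole expansion~\cite[Lemma 1]{KGA} in the following form. For sources in a ball of radius $R$ and targets at distance at least $2R$ from its centre, the kernel $1/r$ has an approximation of rank $(\nu+1)^2$ with entrywise error at most $2^{-\nu}/R$. Cover $X'$ by $\Oc(1)$ balls of radius $\ell/12$ that meet it. Then $A(X',W^c)$ has rank $\Oc(p^2)$ up to a small error. Hence $A^{-1}(X,W^c)$ has rank $\Oc(p^6)$ up to a small error. This covers every box that is well separated from $X$.

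If $X$ and $Y$ share only a vertex, we subdivide $X$ towards that vertex as in~\cite{KGA}. This splits $X$ into one particle and $\Oc(\log n)$ boxes, each at distance at least its own side from $Y$. So $A^{-1}(X,Y)$ has rank $\Oc(p^7)$ up to a small error.

Replace each maximal well-separated or vertex-sharing block of $A^{-1}$ by its approximation. These blocks are disjoint, and there are at most $n^6$ of them. The result $\tilde B$ is a HODLR3D matrix of rank $\Oc(p^7)$ with $\|I-A\tilde B\|\le Cn^Ce^{-p}\le\epsilon$. Take $B=h\tilde B$.
\end{proof}

\begin{remark}[Krylov methods and skeletonization]
Suppose that a Krylov method starts from zero, computes its products with an approximation $\tilde K\in\Hc(\tau)$ of $K$, and applies a preconditioner $B\in\Hc(\tau)$. Its $j$th iterate lies in the span in part (i), with the $m=2j$ factors $B,\tilde K,B,\tilde K,\dots$. For some $b$, halving the true residual therefore takes $\Omega((N^{2/3}/\tau)^{1/3})$ iterations.

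Part (i) also covers strong recursive skeletonization when each level is eliminated in eight batches of mutually non-adjacent boxes. Suppose that at most $\tau$ indices are active in each box. The factor of one batch differs from the identity only between active indices of equal or adjacent boxes, so it lies in $\Hc(C\tau)$. The approximate inverse $B$ is a product of $\Oc(\log N)$ such factors. Hence $\|I-KB\|\le1/2$ forces $\tau=\Omega(N^{2/3}/\log^3N)$.
\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
Let $f(r)=1/r$, let $K$ be invertible, and let $\Pi$ be the coordinate projection onto a box. Then $[\Pi,K^{-1}]=-K^{-1}[\Pi,K]K^{-1}$. By the multipole bounds of~\cite[Theorem 1]{KGA}, $[\Pi,K]$ is within $\epsilon$ of a matrix of rank $\Oc(N^{2/3}\log^2(N/\epsilon))$. So rank $\Oc(N^{2/3}\log^2(N\operatorname{cond}(K)/\epsilon))$ always suffices for $\|I-KB\|\le\epsilon$.
\end{remark}

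\begin{remark}[The pivot hypothesis]
With $\gamma=2$, the hypothesis of part (ii) fails only for $\sigma$ in a set of measure $\Oc(1/N)$, because varying $\sigma$ shifts the eigenvalues of $K(Q,Q)$. Since $N$ runs through powers of $8$, it holds for almost every $\sigma$ and all large $N$. We have not verified it at $\sigma=0$. There, part (ii) says that either the pivot block is nearly singular or the fill-in has large rank.
\end{remark}

\section{Coulomb systems with arbitrary particle locations}\label{sec:hard}

The proof of Theorem~\ref{thm:hard} has two steps. We first rewrite the dense system as a nearest-neighbour system on a grid. We then replace each grid point by a cluster of particles that has one resonant mode. This mode is a multipole of high order, so its interaction with anything beyond the neighbouring clusters is very weak. Notation in this section is independent of Section~\ref{sec:rank}.

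\subsection{From a dense system to a grid system}

A \emph{grid matrix of weight $\omega\ge1$} is a symmetric matrix $H$ indexed by a finite set $\Gamma\subset\Zb^3$, with an arbitrary real diagonal. Its off-diagonal entries are $1$ between nearest neighbours along the first two axes, $\omega$ between nearest neighbours along the third axis, and $0$ otherwise.

\begin{lemma}[Layout]\label{lem:layout}
Let $G$ and $b$ be as in Theorem~\ref{thm:hard}, scaled so that $\max|G_{ij}|=1$, and let $\omega\ge1$. In $\Oc(d^2)$ operations one can compute a grid matrix $H$ of weight $\omega$ and a vector $\tilde b$ such that
\[
|\Gamma|=\Oc(d^2),\qquad\operatorname{diam}\Gamma=\Oc(d),\qquad\|H\|,\|H^{-1}\|\le(d\omega)^C,\qquad\|\tilde b\|=\|b\|,
\]
and $d$ specified entries of $H^{-1}\tilde b$ give $G^{-1}b$ with relative error at most $d^{-\gamma}/2$. The constant $C$ depends only on $\gamma$.
\end{lemma}

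\begin{proof}
We have $1\le\|G\|\le d$ and $\|G^{-1}\|\le d^\gamma$. Replace every entry of modulus less than $d^{-2\gamma-4}$ by this number. The solution changes by a relative amount of at most $d^{-\gamma}/2$.

Introduce copies $x_{ij}$ of the $j$th unknown and partial sums $y_{ij}$, with the equations
\[
x_{ij}-x_{i+1,j}=0\quad(i<d),\qquad y_{i,j-1}+G_{ij}x_{ij}-y_{ij}=0 .
\]
Here $y_{i0}=0$ and $y_{id}=b_i$ are data. The system is square. Its matrix $L$ has at most three nonzero entries in each row and column. For any right-hand side, summing the equations over $i$ and $j$ reduces it to a system with matrix $G$. Hence $\|L^{-1}\|\le d^C$. Put
\[
H_0=\begin{pmatrix}0&L\\L^T&0\end{pmatrix}.
\]
The graph of $H_0$ is a subgraph of a fixed $\Zb^2$-periodic graph of degree at most three, with four vertices in each cell $(i,j)$. Draw this periodic graph periodically in $\Rb^3$, using disjoint axis-parallel polygonal arcs with rational corners. Rescale so that all vertices and corners lie in $2\Zb^3$. Let $\Gamma$ consist of the lattice points on the arcs that represent edges of $H_0$. The nearest-neighbour graph on $\Gamma$ is then exactly a subdivision of the graph of $H_0$. Each edge has become a path with $k$ interior vertices, where $1\le k\le C$.

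Consider one such path. Let its weights be $\nu_0,\dots,\nu_k\in\{1,\omega\}$, and let $e$ be the entry of $H_0$ that it represents. Choose the diagonal at the interior vertices so that their tridiagonal block has the elimination pivots $1,\dots,1,\Delta$. Eliminating these vertices couples the two endpoints with weight $(-1)^k\nu_0\cdots\nu_k/\Delta$. We choose $\Delta$ so that this weight equals $e$. Finally, choose the diagonal at the original vertices to cancel the diagonal contributions of all eliminations.

The Schur complement of $H$ on the original vertices is now $H_0$. Since $k\le C$ and $d^{-2\gamma-4}\le|e|\le1$, the tridiagonal blocks and their inverses have norm at most $(d\omega)^C$. The same then holds for $H$ and $H^{-1}$. The vector $\tilde b$ is $b$ padded with zeros.
\end{proof}

\subsection{A resonant cluster}

Let $p$ be a large even integer. The \emph{cluster of height $z$} consists of the $4p$ points
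\[
\big(\cos(\pi j/p),\ \sin(\pi j/p),\ \pm z/2\big),\qquad0\le j<2p .
\]
Let $u$ be the unit vector with entry $(-1)^j/\sqrt{4p}$ at both points of index $j$.

\begin{lemma}[Tuning]\label{lem:tune}
For every $\epsilon$ with $|\epsilon|\le1/(4p)$, there is a height $z\in[\pi/(4p),\pi/(2p)]$ for which the Coulomb matrix of the cluster has $u$ as an eigenvector with eigenvalue $\epsilon$. All its other eigenvalues then have modulus at least $1/(2p)$.
\end{lemma}

\begin{proof}
Put $h=\pi/p$ and $d_j=2\sin(jh/2)$. By symmetry, the eigenvalues are $\alpha_m\pm\beta_m$ for $m\in\Zb/2p\Zb$, where
\[
\alpha_m=\sum_{j=1}^{2p-1}\frac{\cos(mjh)}{d_j},\qquad\beta_m=\sum_{j=0}^{2p-1}\frac{\cos(mjh)}{\sqrt{d_j^2+z^2}} .
\]
Both are even in $m$, and the eigenvalue of $u$ is $\alpha_p+\beta_p$.

As $p\to\infty$, the alternating sum $h\alpha_p$ tends to $-2\log2$, and $h^3\sum_{j\ge1}d_j^{-3}$ tends to $2\sum_{j\ge1}j^{-3}<2.5$. So for large $p$ and $z\le h/2$,
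\[
|\beta_m-\alpha_m-1/z|\le\frac{z^2}2\sum_{j\ge1}d_j^{-3}\le\frac{0.32}{h} .
\]
It follows that $\alpha_m-\beta_m\le-1/h$ for all $m$. It also follows that $h(\alpha_p+\beta_p)$ exceeds $0.8$ at $z=h/4$ and is less than $-0.4$ at $z=h/2$. The intermediate value theorem gives the required height.

It remains to bound $\alpha_m+\beta_m$ for $0\le m<p$. We have
\[
\alpha_m-\alpha_{m+1}=\sum_{j=1}^{2p-1}\sin\big((m+\tfrac12)jh\big)=\cot\frac{(2m+1)\pi}{4p}\ge\frac{\pi}{4p}.
\]
Also $(d_j^2+z^2)^{-1/2}=\frac2\pi\int_0^\infty(2-2\cos(jh)+z^2+t^2)^{-1}dt$. The integrand is a positive multiple of a Poisson kernel $\sum_l\varrho^{|l|}e^{iljh}$ with $0<\varrho<1$. Its contribution to $\beta_m$ is a positive multiple of $\varrho^m+\varrho^{2p-m}$, which decreases on $0\le m\le p$. Hence $\alpha_m+\beta_m\ge\epsilon+\pi/(4p)\ge1/(2p)$.
\end{proof}

Write $(\frac12)_l=\frac12\cdot\frac32\cdots(l-\frac12)$. For $D\ge20$ put
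\[
\omega=\frac{2\,(2p)!}{(\frac12)_{2p}},\qquad J=\frac{8p\,(\frac12)_{2p}}{p!^2\,D^{2p+1}} .
\]
By Stirling's formula, $1\le\omega\le C\sqrt p$ and $1\le JD^{2p+1}\le C^p$.

\begin{lemma}[Coupling]\label{lem:couple}
Take two clusters of heights at most $1$, whose centres differ by $D(i_1,i_2,i_3/2)$ with $0\ne i\in\Zb^3$. Their interaction block $K'$ satisfies
\[
\|K'u\|\le C^pD^{-p-1},\qquad\big|J^{-1}u^TK'u-\nu(i)\big|\le C\,0.64^p+C^p/D ,
\]
with an absolute constant $C$. Here $\nu(\pm e_1)=\nu(\pm e_2)=1$, $\nu(\pm e_3)=\omega$, and $\nu(i)=0$ otherwise.
\end{lemma}

\begin{proof}
Put $\zeta=y_1+\mathrm iy_2$ and $\partial=\frac12(\partial_1-\mathrm i\partial_2)$, where $\mathrm i$ is the imaginary unit. Then $y\cdot\nabla=\zeta\partial+\bar\zeta\bar\partial+y_3\partial_3$. Among the monomials in $\zeta,\bar\zeta,y_3$ of degree at most $p$, only $\zeta^p$ and $\bar\zeta^p$ have a nonzero sum against $u$. That sum is $\sqrt{4p}$. Thus $u$ annihilates polynomials of degree less than $p$, and, whatever the height,
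\[
\sum_yu(y)\,(y\cdot\nabla)^p=\sqrt{4p}\,(\partial^p+\bar\partial^p).
\]
Let $R$ be the difference of the centres, and expand $1/|R+y-y'|$ in homogeneous polynomials of $y-y'$. The term of degree $l$ is at most $3^l/|R|^{l+1}$, and $|R|\ge D/2$. The terms with $l<p$ do not contribute to $K'u$, which gives the first bound.

In $u^TK'u$, the terms with $l<2p$ vanish, and those with $l>2p$ add up to at most $C^pD^{-2p-2}$. Since $p$ is even, the term $l=2p$ equals $4p\,p!^{-2}(\partial^p+\bar\partial^p)^2r^{-1}$, evaluated at $R$. At a point $x$ with $r=|x|$ and $\zeta=x_1+\mathrm ix_2$, we have
\[
\partial^{2p}r^{-1}=\frac{(\frac12)_{2p}\,\bar\zeta^{2p}}{r^{4p+1}},\qquad
(\partial\bar\partial)^pr^{-1}=4^{-p}\partial_3^{2p}r^{-1}=\frac{(2p)!\,P_{2p}(x_3/r)}{4^p\,r^{2p+1}} .
\]
Here $P_{2p}$ is the Legendre polynomial, and the second identity uses that $1/r$ is harmonic. The term $l=2p$ is therefore $J$ times
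\[
\frac{\Re\zeta^{2p}}{r^{4p+1}}+\omega\,\frac{P_{2p}(x_3/r)}{(2r)^{2p+1}},\qquad\text{evaluated at }x=(i_1,i_2,i_3/2).
\]
The first fraction equals $1$ for $i=\pm e_1,\pm e_2$. It vanishes when $\zeta=0$. For all other $i$ we have $r\ge1$ and $|\zeta|/r^2\le4/5$, so its modulus is at most $0.64^p$. The second term equals $\omega$ for $i=\pm e_3$. For all other $i$ we have $r\ge1$, so its modulus is at most $\omega4^{-p}$.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $p$ be the least even integer above $C_2\log d$, and let $D=C_1^p$. The large constants $C_1$ and $C_2$ are chosen in this order. Take $H$ and $\tilde b$ from Lemma~\ref{lem:layout}, with the weight $\omega$ defined above.

For each $i\in\Gamma$, place a cluster with centre $D(i_1,i_2,i_3/2)$. Tune it by Lemma~\ref{lem:tune} to the eigenvalue $JH(i,i)$, whose modulus is less than $1/(4p)$. This gives $N=4p|\Gamma|=\Oc(d^2\log d)$ particles of spread $d^{\Oc(1)}$.

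Let $U\in\Rb^{N\times|\Gamma|}$ have the vectors $u$ of the clusters as its columns. Write $K$ in block form with respect to the range of $U$ and its orthogonal complement. Lemma~\ref{lem:couple} gives
\[
\|J^{-1}K_{11}-H\|\le N(C\,0.64^p+C^p/D),\qquad\|K_{21}\|\le NC^pD^{-p-1}.
\]
The interactions between different clusters form a matrix of norm at most $CN/D$. By Lemma~\ref{lem:tune}, it follows that $\|K_{22}^{-1}\|\le4p$. Since $J\ge D^{-2p-1}$, we obtain, for large $C_1$,
\[
K_{11}-K_{12}K_{22}^{-1}K_{21}=J(H+E),\qquad\|E\|\le CN\,0.64^p+N^2C^p/D\le CN^2\,0.64^p .
\]
We have $\|H^{-1}\|\le(dp)^C$, with $C$ independent of $C_2$. So for large $C_2$ the matrix $H+E$ is invertible, and
\[
\|(H+E)^{-1}-H^{-1}\|\le d^{-\gamma-1}/4 .
\]
Block inversion now shows that $K$ is invertible, with $\|K^{-1}\|\le e^{\Oc(p^2)}$. Also $\|K\|\le CNp$. This is the bound on the condition number.

Put $\phi=JU\tilde b$. Then
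\[
U^TK^{-1}\phi=(H+E)^{-1}\tilde b,\qquad\|K^{-1}\phi\|\le(1+\|K_{22}^{-1}K_{21}\|)\,\|(H+E)^{-1}\tilde b\|\le d^{\Oc(1)}\|b\| .
\]
Let $q$ approximate $K^{-1}\phi$ with relative error $d^{-C}$, where $C$ is large. Then $\|U^Tq-H^{-1}\tilde b\|\le d^{-\gamma-1}\|b\|/2$. Since $\|G^{-1}b\|\ge\|b\|/d$, Lemma~\ref{lem:layout} shows that $d$ entries of $U^Tq$ give $G^{-1}b$ with relative error at most $d^{-\gamma}$. Computing $U^Tq$ takes $\Oc(N)$ operations.

Finally, all the estimates persist if each particle is moved by at most $e^{-Cp^2}$, with $C$ large. Each height can be found to this accuracy by $\Oc(p^2)$ steps of bisection. Each cluster therefore costs $p^{\Oc(1)}$ operations.
\end{proof}

\section{Conclusions}

A smooth, non-oscillatory kernel and a uniform distribution of particles do not ensure that an $N$-body matrix has a hierarchical inverse. On a uniform grid with zero diagonal, the matrix carries about $N^{2/3}$ independent waves across the cube, and an approximate inverse has to transmit a fixed fraction of them. For the Laplace kernel this obstruction disappears when the self-interaction passes the Madelung constant. The well-separated and vertex-sharing blocks of $K$ are the same on both sides of the threshold, so their ranks cannot predict those of the inverse.

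These results are consistent with the success of direct solvers for integral equations. For example, piecewise constant collocation of the volume potential has self-interaction
\[
\sigma=\int_{[-1/2,1/2]^3}\frac{dx}{|x|}=2.38\ldots,
\]
which lies above $M_1$.

Theorem~\ref{thm:grid} concerns uniform grids and octree formats. It does not treat the critical value $\sigma=M_1$ or randomly placed particles. It also does not exclude solvers that exploit other structure, such as the Toeplitz form of $K$ on a grid. Theorem~\ref{thm:hard} is independent of the format, but it uses specially placed particles and quasi-polynomial condition numbers. We leave open whether polynomial condition numbers suffice.

\end{document}
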